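# When Do Open-Loop and Feedback Nash Equilibria Robustly Coincide? A Classification for Nonlinear Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop Nash equilibria (OLNE) are often computed in place of feedback Nash equilibria (FBNE). We determine which costs justify this substitution regardless of the dynamics, for unconstrained, finite-horizon, discrete-time $N$-agent games with real-analytic stage costs. They are the hierarchies of weighted team games and two-team zero-sum games in which no group cares about the groups downstream of it. For these costs, the open-loop and feedback first-order conditions have the same regular solutions under all smooth dynamics with a given coupling pattern. For any other costs, and almost every time-varying quadratic perturbation of any such dynamics, no OLNE trajectory with nonzero costates is generated by a continuous FBNE. This converse requires at least four stages, and that each agent's cost depend on each of its own controls and on a terminal state coordinate that it can influence. For linear quadratic (LQ) games with decoupled dynamics, invertible state matrices, bounded costs and random input matrices with a density, we also bound the FBNE-to-OLNE gap above and below, with high probability, by multiples of one explicit function of the costs.

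## I. Introduction

The outcome of a dynamic game depends on what the agents observe [1]. In an OLNE, they commit to control sequences. In an FBNE, they respond to the current state, so each agent may try to steer the others. Outside the LQ setting, FBNE are much harder to compute [2], and it matters when the two concepts give the same trajectories.

The known classes are special. In some games the equilibrium controls do not depend on the state [3], [4]. For two-agent zero-sum games, agreement is classical under uniqueness assumptions [1, Ch. 6]. Gupta, Allen, Fridovich-Keil and Topcu [5] extended it to the first-order conditions of nonlinear zero-sum games, and also compared second-order conditions.

For general-sum LQ games with decoupled dynamics, Chiu, Li, Bhatt and Mehr [6] showed that the OLNE solves the feedback Riccati equations of an auxiliary game. They deduced a sufficient condition for agreement, which is checked by solving both games, and an upper bound on the gap. They asked exactly which games have a significant gap, and their simulations indicated that lower bounds would be hard to obtain. These results leave a basic question open: *Which costs make OLNE and FBNE agree without any fine-tuning of the dynamics?*

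We answer this question for analytic costs (Thm. 1). We define a directed graph that records which agents react to which. We call the costs *aligned* if, whenever $j$ is reachable from $i$, the cost of $i$ varies as a constant multiple of the cost of $j$ in every coordinate that $j$ can influence. For aligned costs, the regular solutions of the two first-order systems always agree.

Our main contribution is the converse. Suppose that the horizon is at least four and the costs are nondegenerate (Assumption 1) but not aligned. Then, for almost every time-varying quadratic perturbation of the dynamics, the two systems share no trajectory with nonzero costates. In particular, when two agents share one state, only weighted team and zero-sum games agree robustly. This is a converse to the first-order equivalence in [5].

We then return to the games of [6]. For invertible state matrices, bounded costs and random input matrices with a density, the gap is comparable with high probability to the largest product of cost block norms along a path of the graph (Thm. 2). The coupling need not be weak.

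Three tools come from earlier work. The strategic term separating the two first-order systems goes back to Starr and Ho [7]; see also [8]. Treating derivatives as free parameters is the usual transversality method, used for static games in [9]. The shortest-path argument of Lemma 3 is standard for structured linear systems [10].

Section II presents the model. Section III proves the classification, Section IV proves the LQ bounds, and Section V illustrates the hypotheses.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\partial_a$ for the derivative in coordinate $a$. Blocks and block rows of a matrix are $[M]_{ij}$ and $[M]_{i,:}$. Matrix norms are spectral. "Almost every" refers to Lebesgue measure, taken in charts on a manifold.

## II. Preliminaries

### A. Dynamic Games

There are $N$ agents and $T$ stages. From a fixed $x_1\in\mathbb R^n$, the state evolves by
$$x_{t+1}=f_t(x_t,u_t),\qquad u_t=(u^1_t,\dots,u^N_t)\in\mathbb R^m .$$
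Let $U_i$ be the set of control coordinates of agent $i$. Fix nonempty sets $X_i$ that cover the state coordinates, and put $I_i=X_i\cup U_i$. These are the coordinates that agent $i$ can influence.

The dynamics are *admissible* if each $f_t$ is $C^\infty$ and, for every $i$, the components $f_{t,a}$ with $a\notin X_i$ do not depend on the coordinates in $I_i$. Disjoint sets $X_i$ give decoupled dynamics, as in [6]. Taking every $X_i=[n]$ gives a shared state with arbitrary smooth dynamics.

Put $z_t=(x_{t+1},u_t)$. Agent $i$ minimizes
$$J^i=\sum_{t\in[T]}\ell^i_t(z_t),$$
where the $\ell^i_t$ are real analytic on a connected open set $\Omega\subset\mathbb R^{n+m}$. We consider only trajectories with all $z_t\in\Omega$. By admissibility, the coordinates of $z_t$ outside $I_i$ do not depend on the controls of agent $i$.

The following assumption is needed only for the converse.

**Assumption 1.** For every $i$, we have $\partial_b\ell^i_t\not\equiv0$ for all $t\in[T]$ and $b\in U_i$, and $\partial_a\ell^i_T\not\equiv0$ for some $a\in X_i$.

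### B. Feedback Nash Equilibria (FBNE)

Given a trajectory, consider policies $\gamma_t$ that are continuous near $x_t$ and satisfy $\gamma_t(x_t)=u_t$. Let $V^i_t(x,v)$ be the cost to agent $i$ from stage $t$ and state $x$, when $v$ is played at stage $t$ and $\gamma$ afterwards.

**Definition 1.** A trajectory is *FB-stationary* if there are such policies for which, for all $i$, $t$, $b\in U_i$ and $x$ near $x_t$,
$$\partial_bV^i_t(x,\gamma_t(x))=0\tag{1}$$
whenever this derivative exists. It is *regular* if, for $t=T,\dots,1$, the Jacobian $P_t$ of these equations in $v$ is invertible at $(x_t,u_t)$.

If $P_{t+1},\dots,P_T$ are invertible, the later policies are smooth and locally unique, so $P_t$ is well defined. Every global or local FBNE whose policies are continuous near its trajectory gives an FB-stationary trajectory.

### C. Open-Loop Nash Equilibria (OLNE)

An *index* $\alpha=(t,b)$ labels control coordinate $b$ at stage $t$. It belongs to agent $i$ if $b\in U_i$. Regard the costs as functions of the controls, and set
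$$g^i_\beta=\frac{\partial J^i}{\partial u_\beta},\qquad H_{\alpha\beta}=\frac{\partial^2J^i}{\partial u_\alpha\,\partial u_\beta}\quad(\alpha\text{ belonging to }i).$$
Let $H_t$ be the principal submatrix of $H$ on the stages $t,\dots,T$.

**Definition 2.** A trajectory is *OL-stationary* if
$$g^i_\alpha=0\quad\text{whenever }\alpha\text{ belongs to }i.\tag{2}$$
It is *regular* if every $H_t$ is invertible.

Every global or local OLNE is OL-stationary. If (2) holds at stages $t,\dots,T$ and $H_t$ is invertible, those equations have a locally unique smooth solution $u_{t:T}=\varphi_t(x)$ from each state $x$ near $x_t$.

Let $A_t$ and $B_t$ be the Jacobians of $f_t$ in $x$ and $u$ at $(x_t,u_t)$, and let $\Xi_t$ be its second derivative there. For $b\in U_i$, the column $B_{t,b}$ lies in $\mathbb R^{X_i}$. The costates are
$$\lambda^i_T=\nabla_x\ell^i_T(z_T),\qquad\lambda^i_t=\nabla_x\ell^i_t(z_t)+A_{t+1}^\top\lambda^i_{t+1}.$$
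Write $\delta_\alpha$ for the derivative of the trajectory in $u_\alpha$. The chain rule gives
$$g^i_{(t,b)}=\sum_r\nabla\ell^i_r(z_r)\cdot\delta_{(t,b)}z_r=\partial_b\ell^i_t(z_t)+\lambda^i_t\cdot B_{t,b},\tag{3}$$
and, for $\alpha$ belonging to $i$,
$$H_{\alpha\beta}=\sum_r\Big[(\delta_\alpha z_r)^\top\nabla^2\ell^i_r(z_r)\,\delta_\beta z_r+\lambda^i_r\cdot\Xi_r\big(\delta_\alpha(x_r,u_r),\delta_\beta(x_r,u_r)\big)\Big].\tag{4}$$

A trajectory has *nonzero costates* if the restriction of $\lambda^i_t$ to $X_i$ is nonzero for all $i$ and $t$.

## III. Necessary and Sufficient Conditions for Robust Agreement of FBNE and OLNE Trajectories

### A. Reaction Graph and Aligned Costs

**Definition 3 (Reaction graph).** For $k\ne j$, draw an edge $k\to j$ if, for some $t\ge2$, either

- $\partial_a\ell^j_t\not\equiv0$ for some $a\in X_j\cap X_k$, or
- $\partial_a\partial_{a'}\ell^j_t\not\equiv0$ for some $a\in I_j$ and $a'\in I_k$.

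Let $D(i)$ be the set of agents reachable from $i$, including $i$.

**Definition 4 (Aligned costs).** The costs are *aligned* if, for every $i$ and $j\in D(i)$, there is a constant $c_{ij}$ such that
$$\partial_a\ell^i_t\equiv c_{ij}\,\partial_a\ell^j_t\qquad\text{for all }a\in I_j,\ t\ge2.\tag{5}$$

Checking (5) requires no equilibrium computation. The next result describes all of its solutions.

**Proposition 1.** The costs are aligned if and only if both of the following hold.

1. Each strongly connected component $\mathcal C$ has nonzero weights $(w_i)_{i\in\mathcal C}$ such that, for all $t\ge2$ and $a\in\bigcup_{j\in\mathcal C}I_j$, the function $\partial_a\ell^i_t/w_i$ is the same for all $i\in\mathcal C$.
2. If $j\in D(i)$ lies outside the component of $i$, then $\partial_a\ell^i_t\equiv0$ for all $t\ge2$ and $a\in I_j$.

*Proof.* The two conditions give (5) with $c_{ij}=w_i/w_j$ or $c_{ij}=0$.

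Conversely, assume (5), and take $c_{ii}=1$. Let $k\to j$ be an edge inside $D(i)$, and let $\partial\ell^j_t\not\equiv0$ be the first or second derivative that witnesses it. Then
$$c_{ij}\,\partial\ell^j_t=\partial\ell^i_t=c_{ik}\,\partial\ell^k_t .$$
If $c_{ij}\ne0$, it follows that $c_{ik}\ne0$, that $j\to k$, and that $c_{ij}/c_{ik}$ does not depend on $i$.

Apply this backwards along a path from $i$ to $j$. If $c_{ij}\neq0$, every edge of the path can be reversed, which proves 2. Applying it backwards along paths that end at $i$ gives $c_{ik}\neq0$ throughout the component $\mathcal C$ of $i$.

Now fix $i_0\in\mathcal C$. The ratio $c_{ij}/c_{i_0j}$ takes the same value at both ends of each edge of $\mathcal C$, so it is a number $w_i$ independent of $j$. By (5), $\partial_a\ell^i_t=w_i\,\partial_a\ell^{i_0}_t$, which proves 1. ∎

A component whose weights have one sign plays a weighted team game. Otherwise it plays a weighted zero-sum game between two teams. Its cost may depend on upstream components, but not on downstream ones.

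### B. The Strategic Term

For an index $\alpha$ of agent $i$ at stage $t<T$, define
$$e_\alpha=-\sum_{\beta,\beta'}g^i_\beta\,(H_{t+1}^{-1})_{\beta\beta'}\,H_{\beta'\alpha},\tag{6}$$
where $\beta$ and $\beta'$ range over the stages after $t$. At stage $T$, put $e_\alpha=0$.

**Lemma 1.** Fix a trajectory and a stage $t$. If $t<T$, suppose that (2) holds after stage $t$, that $H_{t+1}$ is invertible, and that $\gamma_{t+1},\dots,\gamma_T$ generate $\varphi_{t+1}$ near $x_{t+1}$. For $(x,v)$ near $(x_t,u_t)$, evaluate $g$ and $e$ from state $x$ with controls $\big(v,\varphi_{t+1}(f_t(x,v))\big)$.

1. For $\alpha=(t,b)$ belonging to $i$, we have $\partial_bV^i_t=g^i_\alpha+e_\alpha$.
2. Suppose that all $e_\alpha$ at stage $t$ vanish near $(x_t,u_t)$. Then (1) and (2) are the same equations at stage $t$, and $P_t$ is invertible if and only if $H_t$ is. If these equations hold at $(x_t,u_t)$ and $H_t$ is invertible, they have a unique continuous local solution $\gamma_t$, and $\gamma_t,\dots,\gamma_T$ generate $\varphi_t$.

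*Proof.* Differentiating the later equations (2) shows that the continuation has derivative $-H_{t+1}^{-1}(H_{\beta'\alpha})_{\beta'}$ in $u_\alpha$. The chain rule gives 1. It also shows that the Jacobian in $v$ of the stage-$t$ equations (2) is the Schur complement of $H_{t+1}$ in $H_t$. The implicit function theorem gives 2. ∎

### C. Vanishing of the Strategic Term Forces Alignment

In this subsection, Assumption 1 holds and $T\ge4$. Fix admissible dynamics $f$. Let $\Theta$ be the vector space of admissible $\theta=(\theta_t)_{t\in[T]}$ whose components are polynomials of degree at most two.

The *jet* of a trajectory of $f+\theta$ is $\omega=(z_t,A_t,B_t,\Xi_t)_{t\in[T]}$. It lies in a space $\mathcal J$, the product of $\Omega^T$ and the vector space of admissible derivatives. A quadratic polynomial is freely and uniquely specified by its value and first two derivatives at a point. Hence $(\theta,u)\mapsto\omega$ is a diffeomorphism onto $\mathcal J$, and $\dim\mathcal J=\dim\Theta+mT$.

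Let $\mathcal R$ be the ring of polynomials in $(A,B,\Xi)$ with coefficients analytic on $\Omega^T$. It contains the entries of $\lambda$, $g$ and $H$, as well as $\hat e_\alpha=e_\alpha\det H_{t+1}$ for $\alpha$ at stage $t<T$. Let $\mathcal M\subset\mathcal J$ be the set of OL-stationary jets with nonzero costates.

Call $z\in\Omega^T$ *good* if, for every $i$, we have $\partial_b\ell^i_t(z_t)\neq0$ for all $t$ and $b\in U_i$, and $\partial_a\ell^i_T(z_T)\ne0$ for some $a\in X_i$. The good points form a product of dense open sets.

**Lemma 2.**

1. $\mathcal M$ is a nonempty manifold of dimension $\dim\Theta$.
2. Each $F\in\mathcal R$ either vanishes identically on $\mathcal M$ or is nonzero almost everywhere on $\mathcal M$. In particular, almost every point of $\mathcal M$ has good $z$.
3. From any point of $\mathcal M$, one can add an arbitrary diagonal matrix to $H$ by changing only $\Xi$. This preserves $g$ and membership in $\mathcal M$.

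*Proof.* The costates depend only on $(z,A)$. Let $\mathcal U\subset\mathcal J$ be the open set of jets with nonzero costates. If $z$ is good and all $A_t=sI$, the coefficient of $s^{T-t}$ in $\lambda^i_t$ is $\nabla_x\ell^i_T(z_T)$. So the costates are nonzero for large $s$, and $\mathcal U$ is dense by analyticity.

On $\mathcal U$, equation (2) confines each column $B_{t,b}$, $b\in U_i$, independently to the affine hyperplane
$$\{y\in\mathbb R^{X_i}:\ \partial_b\ell^i_t(z_t)+\lambda^i_t\cdot y=0\}.\tag{7}$$
Let $\pi:\mathcal U\to\mathcal M$ project each column orthogonally onto its hyperplane. Together with the left sides of (2), this gives a diffeomorphism $\mathcal U\cong\mathcal M\times\mathbb R^{mT}$, which proves 1.

Multiply $F\circ\pi$ by a sufficiently high power of $\prod_{i,t}\sum_{a\in X_i}(\lambda^i_{t,a})^2$. The result extends analytically to the connected set $\mathcal J$, so it is identically zero or has a null zero set. This proves 2.

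For $b\in U_i$, choose $a\in X_i$ with $\lambda^i_{t,a}\ne0$. By (4), the coordinate $\partial_b^2f_{t,a}$ of $\Xi_t$ enters only $H_{(t,b),(t,b)}$, with coefficient $\lambda^i_{t,a}$. This proves 3. ∎

For good $z$, the hyperplane (7) misses the origin, and therefore spans $\mathbb R^{X_i}$.

**Lemma 3.** Let $M$ be a square matrix and let $g,h$ be vectors. Suppose that $g^\top(M+D)^{-1}h=0$ for every diagonal $D$ for which the inverse exists. Then there is no sequence $\beta_1,\dots,\beta_k$ with $h_{\beta_1}\neq0$, all $M_{\beta_{r+1}\beta_r}\ne0$, and $g_{\beta_k}\ne0$.

*Proof.* Taking $D=E^{-1}$ with $E$ small gives the power series identity
$$\sum_{r\ge0}(-1)^rg^\top(EM)^rEh=0.$$
Suppose a sequence exists, and take a shortest one. Its terms are distinct, and the coefficient of $E_{\beta_1\beta_1}\cdots E_{\beta_k\beta_k}$ is a sum over their orderings. Any ordering that contributes is again a shortest sequence, so its $r$-th term has distance $r-1$ from the support of $h$. Exactly one ordering therefore contributes. The coefficient is nonzero, a contradiction. ∎

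We next use a small family of points of $\mathcal M$. Fix a good $z$ and a set $Y$ of state coordinates. Let every $A_t$ be diagonal, with entries $s$ on $Y$ and $s'$ elsewhere. Let $(s,s')$ range over an open rectangle on which the costates are nonzero; one exists by the proof of Lemma 2. Set $\Xi=0$, and let the columns of $B$ range over (7). We call these *test jets*.

Let $p^j=(p^j_t)_{t\ge2}$, where $p^j_t\neq0$ is the restriction of $\nabla\ell^j_t(z_t)$ to $I_j$.

**Lemma 4.** Let $\xi=(\xi_t)_{t\ge2}$ with $\xi_t\in\mathbb R^{I_j}$. Suppose that the state components of $\xi$ and $p^j$ vanish outside $Y$. Fix $s'$. If $\xi\cdot\delta_\beta z=0$ on all test jets with this $s'$, for all indices $\beta$ of $j$ at stages $t\geq2$, then $\xi\in\mathbb Rp^j$.

The same holds with $Y$ replaced by its complement and $s,s'$ interchanged.

*Proof.* Use the subscript $x$ for state components, and put
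$$\mu_t(s)=\sum_{r\ge t}s^{r-t}p^j_{r,x},\qquad\nu_t(s)=\sum_{r\ge t}s^{r-t}\xi_{r,x}.$$
For $\beta=(t,b)$, the hypothesis says that $\xi_{t,b}+\nu_t\cdot y$ vanishes on the hyperplane $p^j_{t,b}+\mu_t\cdot y=0$. Hence $(\xi_{t,b},\nu_t)=c_t\,(p^j_{t,b},\mu_t)$ for some $c_t$.

This factor is independent of $s$ because $p^j_{t,b}\ne0$, and independent of $b$ because $\mu_t\neq0$. Comparing powers of $s$ gives $\xi_{r,x}=c_tp^j_{r,x}$ for all $r\ge t$. Since $p^j_{T,x}\ne0$, all the $c_t$ are equal. ∎

Define a graph on indices by drawing $\beta\Rightarrow\beta'$ if $H_{\beta'\beta}\not\equiv0$ on $\mathcal M$.

**Lemma 5.** Let $\alpha$ be an index of $i$ at stage 1, and let $j\in D(i)$. Every index of $j$ at a stage $t\ge2$ is reachable from $\alpha$ through indices at stages $2,\dots,T$.

*Proof.* First let $b,b'$ be control coordinates of one agent $k$, and let $t<T$. At a point of $\mathcal M$ with good $z$, pick $a\in X_k$ with $\lambda^k_{t+1,a}\ne0$. Choose $B_{t,b}$ in (7) with nonzero $a$-th entry. By (4), the entry
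$$H_{(t,b),(t+1,b')}=H_{(t+1,b'),(t,b)}$$
has nonzero slope $\lambda^k_{t+1,a}(B_{t,b})_a$ in the free coordinate $\partial_a\partial_{b'}f_{t+1,a}$. Thus the indices of one agent at consecutive stages are joined in both directions.

It remains to show that each edge $k\to j$ gives an edge from an index of $k$ to an index of $j$, both at stages $2,\dots,T$.

*Case 1: $\partial_a\ell^j_t\not\equiv0$ for some $t\geq2$ and $a\in X_j\cap X_k$.* Then $\lambda^j_{t,a}$ is a nonzero analytic function of $(z,A)$, so it is nonzero somewhere on $\mathcal M$. For $b\in U_j$ and $b'\in U_k$, it is the slope of $H_{(t,b),(t,b')}$ in the free coordinate $\partial_b\partial_{b'}f_{t,a}$. This gives the edge.

*Case 2: there is no such pair $(t,a)$.* Put
$$W_t=\big(\partial_a\partial_{a'}\ell^j_t(z_t)\big)_{a\in I_j,\,a'\in I_k},\qquad W=\operatorname{diag}\{W_2,\dots,W_T\}.$$
Choose a good $z$ with $W\neq0$. The rows of $W$ and the entries of $p^j$ indexed by $X_k$ vanish. Take test jets with $Y=X_k$. For indices $\beta$ of $j$ and $\beta'$ of $k$ at stages $2,\dots,T$, (4) becomes
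$$H_{\beta\beta'}=(\delta_\beta z)^\top W\,\delta_{\beta'}z .$$
Suppose that all these entries vanish on all test jets.

Fix $s$ and the column of $\beta'$. Neither $\delta_{\beta'}z$ nor the hyperplane of that column depends on $s'$ or on the columns of $j$. Lemma 4, for agent $j$ and the complement of $Y$, gives $W\delta_{\beta'}z\in\mathbb Rp^j$.

So for $v\perp p^j$, the vector $W^\top v$ annihilates every $\delta_{\beta'}z$. Lemma 4 for agent $k$ gives $W^\top v\in\mathbb Rp^k$. Therefore
$$v^\top Wv'=0\qquad\text{whenever }v\perp p^j\text{ and }v'\perp p^k.$$

Fix $t\ge2$ and arbitrary vectors $v_t,v'_t$. Since $T\ge4$, there are two further distinct stages $r,r'\ge2$. Extend $v_t$ to a vector $v\perp p^j$ by adding a component at stage $r$. Extend $v'_t$ to $v'\perp p^k$ by adding a component at stage $r'$. As $W$ is block diagonal,
$$0=v^\top Wv'=v_t^\top W_tv'_t.$$
Hence $W=0$, a contradiction. ∎

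**Lemma 6.** If $\hat e_\alpha\equiv0$ on $\mathcal M$ for every $\alpha$ at stage 1, then the costs are aligned.

*Proof.* By Lemma 2, there is a point of $\mathcal M$ at which every entry of $g$ and $H$ that is not identically zero on $\mathcal M$ is nonzero. Let $\alpha$ be an index of $i$ at stage 1. By (6) and part 3 of Lemma 2, we may apply Lemma 3 at this point to $H_2$, $(g^i_\beta)_\beta$ and $(H_{\beta\alpha})_\beta$.

Together with Lemma 5, this shows that $g^i_\beta\equiv0$ on $\mathcal M$ for every index $\beta$ of every $j\in D(i)$ at stages $2,\dots,T$. Now use (3) and Lemma 4 with $Y=[n]$. For each good $z$, there is a number $c(z)$ such that
$$\partial_a\ell^i_t(z_t)=c(z)\,\partial_a\ell^j_t(z_t)\qquad(a\in I_j,\ t\ge2).$$
This number is determined by $z_2$ alone, and also by $z_3$ alone. The good points form a product, so $c$ is constant. Their density gives (5). ∎

### D. The Classification

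**Theorem 1.**

**(a)** Suppose the costs are aligned. For all admissible dynamics and all initial states, the regular FB-stationary trajectories are exactly the regular OL-stationary trajectories. Near each of them, the feedback policies generate the open-loop solutions $\varphi_t$.

**(b)** Suppose the costs are not aligned, $T\ge4$, and Assumption 1 holds. Fix any admissible $f$ and any $x_1$. For almost every $\theta\in\Theta$, every OL-stationary trajectory of $f+\theta$ with nonzero costates is regular and is not FB-stationary. For a nonempty open set of $\theta$, such a trajectory exists and is a strict local OLNE.

**(c)** In (b), the restriction to nonzero costates can be dropped if $\ell^i_t(x,u)=q^i_t(x)+r^i_t(u^i)$ with $\nabla^2r^i_t\succ0$.

In particular, for $T\geq4$ and under Assumption 1, the two sets of regular stationary trajectories agree for all admissible dynamics if and only if the costs are aligned.

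*Proof.* (a) Let $\beta$ be an index of $j$ at a stage $t\ge2$. Then
$$g^j_\beta=\sum_{r\ge2}\sum_{a\in I_j}\partial_a\ell^j_r(z_r)\,\delta_\beta z_{r,a}.$$
Suppose $k\ne j$ and there is no edge $k\to j$. Every nonzero term then has $a\notin I_k$, and both of its factors have zero derivative in the controls of $k$. So $H_{\beta\beta'}=0$ for every index $\beta'$ of $k$.

Now let $\alpha$ be an index of $i$ at stage $t<T$. It follows that $(H_{\beta'\alpha})_{\beta'}$ lies in the subspace of vectors supported on indices of agents in $D(i)$. This subspace is invariant under $H_{t+1}$, and hence under its inverse. So only indices $\beta$ of agents $j\in D(i)$ contribute to (6).

For these indices, (5) gives $g^i_\beta=c_{ij}g^j_\beta$, which vanishes when (2) holds after stage $t$. Thus $e_\alpha=0$ along every continuation $\varphi_{t+1}$. Backward induction with Lemma 1 proves both inclusions and the statement about policies.

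(b) By Lemma 6, some $\hat e_\alpha$ is not identically zero on $\mathcal M$. Choose such an $\alpha$ at the latest possible stage $\tau$. By Lemma 2,
$$F=\hat e_\alpha\prod_{t\in[T]}\det H_t$$
is nonzero almost everywhere on $\mathcal M$. We claim that a trajectory with jet $\omega\in\mathcal M$ and $F(\omega)\ne0$ is not FB-stationary.

Let $\tau<t<T$, and let $\beta=(t,b)$ belong to $i$. The control $u_\beta$ affects later stages only through $x_{t+1}$. Hence
$$\hat e_\beta=\eta^i_t\cdot B_{t,b},$$
where $\eta^i_t\in\mathbb R^{X_i}$ is a continuous function of the jet at the stages after $t$. The left side vanishes on $\mathcal M$ by the choice of $\tau$. For good $z$, the column $B_{t,b}$ ranges over a spanning set, so $\eta^i_t=0$. By density, $\eta^i_t\equiv0$ on $\mathcal M$.

Take a state near $x_{t+1}$ and its continuation $\varphi_{t+1}$. Replace the stages of $\omega$ after $t$ by the jet of this continuation. The costates remain nonzero by continuity, so we can apply $\pi$. The new stages are already stationary, so $\pi$ leaves them unchanged. They are therefore part of a point of $\mathcal M$, and $\eta^i_t$ vanishes on them. This shows that $e_\beta$ vanishes in a neighborhood of $(x_t,u_t)$.

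Suppose now that the trajectory is FB-stationary. Applying Lemma 1 at $t=T,\dots,\tau+1$ shows that its policies generate $\varphi_{\tau+1}$. At stage $\tau$, equations (1) and (2) then force $e_\alpha=0$. This contradicts $F(\omega)\neq0$ and proves the claim.

The map $\mathcal M\to\Theta$, $\omega\mapsto\theta$, is smooth between manifolds of equal dimension. It therefore sends the null set $\{F=0\}$ to a null set, which proves the first assertion.

By part 3 of Lemma 2, there is a nonempty open subset of $\mathcal M$ on which each agent's diagonal block of $H$ is positive definite. Choose a point of it with $F\neq0$. This point is a regular strict local OLNE, and it persists with $F\ne0$ for all nearby $\theta$.

(c) As functions on $\mathcal J$, the costates now do not depend on $u$. Since $\nabla^2r^i_t\succ0$, equations (2), written in the form (3), can be solved locally for $u$. The set of all OL-stationary jets is thus a manifold of dimension $\dim\Theta$, with the remaining jet variables as local coordinates. The restriction of $\lambda^i_t$ to $X_i$ is a nonzero analytic function of these coordinates. Its zero set is null, and so is the image of that set in $\Theta$. ∎

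**Corollary 1.** Under Assumption 1, alignment takes the following forms.

1. If all agents share the state, the costs are aligned if and only if there are functions $\ell_t$ and weights $w_i\ne0$ such that $\ell^i_t-w_i\ell_t$ is constant for all $i$ and $t\ge2$.
2. Suppose no agent's stage costs involve another agent's controls. Then the costs are aligned if and only if $\partial_a\ell^i_t\equiv0$ for all $i$, $t\ge2$, $j\in D(i)\setminus\{i\}$ and $a\in X_j$. In that case the reaction graph is acyclic.

*Proof.* In case 1 the graph is complete, so Prop. 1 applies with one component. In case 2, taking $a\in U_j$ in (5) forces $c_{ij}=0$ for $j\ne i$. By Prop. 1, every component is then a single agent. ∎

Potential games with symmetric pairwise state costs and private control costs are used in trajectory planning [11]. Under Assumption 1, one pairwise cost with a nonzero mixed derivative creates a cycle, so such a game is not aligned.

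## IV. Two-Sided Bounds on the FBNE-to-OLNE Gap of LQ Games

We now quantify the failure of alignment for the games of [6]:
$$x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad\ell^i_t(x,u)=\tfrac12\big(x^\top Q^ix+u^{i\top}R^iu^i\big).$$
Put $A=\operatorname{diag}\{A^i\}$, $B=\operatorname{diag}\{B^i\}$ and $\hat B^i=[B]_{:,i}$. Starting from $Z^i_{T+1}=M^i_{T+1}=Q^i$, the FBNE gains $K_t$ and OLNE gains $L_t$ are given by [1], [6]:
$$\begin{aligned}
R^iK^i_t&=\hat B^{i\top}Z^i_{t+1}(A-BK_t),\\
Z^i_t&=Q^i+(A-BK_t)^\top Z^i_{t+1}(A-BK_t)+K_t^{i\top}R^iK^i_t,\\
\Lambda_t&=I+\textstyle\sum_j\hat B^j(R^j)^{-1}\hat B^{j\top}M^j_{t+1},\\
R^iL^i_t&=\hat B^{i\top}M^i_{t+1}\Lambda_t^{-1}A,\qquad M^i_t=Q^i+A^\top M^i_{t+1}\Lambda_t^{-1}A.
\end{aligned}\tag{8}$$
The first line is a linear system for $K_t$ with matrix $P_t$, and $A-BL_t=\Lambda_t^{-1}A$. The recursions are well defined when all $P_t$ and $\Lambda_t$ are invertible. For arbitrary symmetric $Q^i$ they then give stationary trajectories, which are equilibria when $Q^i\succeq0$ and $R^i\succ0$.

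For a sequence $\sigma=(i,j_1,\dots,j_k)$ of distinct agents with $k\ge1$, put $j_0=i$ and
$$w(\sigma)=\big\|[Q^i]_{j_k,:}\big\|\prod_{r=1}^k\big\|[Q^{j_r}]_{j_rj_{r-1}}\big\|,\qquad\chi(Q)=\max_\sigma w(\sigma).$$
The product measures a chain of reactions set off by agent $i$. The remaining factor measures how much $i$ cares about the last agent in the chain. The costs are aligned exactly when $\chi(Q)=0$.

**Theorem 2.** Fix $T\ge2$, invertible $A^i$, matrices $R^i\succ0$, a bound $\rho\ge1$ and a number $\zeta\in(0,1)$. Let $(B^1,\dots,B^N)$ be random with an absolutely continuous law. There is a constant $C$, depending only on these data, with the following property. For any symmetric $Q^i$ with $\|Q^i\|\le\rho$, with probability at least $1-\zeta$ the recursions (8) are well defined and
$$C^{-1}\chi(Q)\le\max_{t\in[T]}\|K_t-L_t\|\le C\chi(Q).$$

*Proof.* Below, $c$ and $C$ denote positive constants that depend only on the fixed data. For a matrix polynomial $E$ in $B$, let $|E|$ be the largest absolute value of its coefficients.

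*Step 1: Reduction to a polynomial.* At $B=0$ we have $P_t=\operatorname{diag}\{R^i\}$ and $\Lambda_t=I$. By induction, every quantity in (8) is rational in $(Q,B)$, with a denominator equal to $1$ at $B=0$. Write
$$(K_t-L_t)_{t\in[T]}=E_Q(B)/d_Q(B),$$
where $E$ and $d$ are polynomials in $(Q,B)$ and $d_Q(0)=1$. Include in $d$ the normalized numerators of all $\det P_t$ and $\det\Lambda_t$, so that (8) is well defined whenever $d\ne0$. Note that $1\le|d_Q|\le C$.

For any degree bound, there is $\kappa>0$ such that every matrix polynomial $E$ of that degree and of a fixed size satisfies
$$\kappa|E|\le\|E(B)\|\le|E|/\kappa$$
with probability at least $1-\zeta/2$. The upper inequality follows by confining $B$ to a large ball. For the lower one, suppose there were polynomials with $|E_r|=1$ and $\Pr(\|E_r(B)\|<1/r)>\zeta/4$. A subsequence would converge to a nonzero polynomial that vanishes with positive probability, contradicting absolute continuity.

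Applying this to $E_Q$ and $d_Q$, it suffices to prove that $c\chi(Q)\le|E_Q|\le C\chi(Q)$.

*Step 2: Upper bound.* If $\chi(Q)=0$, then Thm. 1(a) gives $K_t=L_t$ wherever $d_Q\ne0$. Hence $E_Q\equiv0$.

Consider a monomial in the independent entries of $Q$ that occurs in $E$, and set all entries absent from it to zero. The restricted polynomial is nonzero, so $\chi$ does not vanish identically on this coordinate subspace. The monomial therefore contains an entry from each block appearing in some $w(\sigma)$. These entries are distinct variables, because they belong to the matrices of distinct agents. So the monomial is at most $C\chi(Q)$ in absolute value, and $|E_Q|\le C\chi(Q)$.

*Step 3: The last two stages.* We have $K_T=L_T$. Let $F=\Lambda_T^{-1}A$, and let $\Pi_{-i}$ project onto the states of the agents other than $i$. Using $R^iK^i_T=\hat B^{i\top}Q^iF$, we obtain
$$Z^i_T-M^i_T=(F+\hat B^iK^i_T-A)^\top Q^iF=\big(\Pi_{-i}(F-A)\big)^\top Q^iF.$$
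Put $G^i=Q^i\Pi_{-i}\Lambda_T^{-1}A\hat B^i$. Subtract the two gain equations at stage $T-1$, and use $\Pi_{-i}A\hat B^i=0$. This gives
$$[P_{T-1}(K_{T-1}-L_{T-1})]_{i,:}=G^{i\top}\Lambda_T^{-1}A\,\Lambda_{T-1}^{-1}A.$$
Since $A$ is invertible, we can solve this identity for $G^i$. The Taylor coefficients of $P_{T-1}$, $\Lambda_{T-1}$, $\Lambda_T$ and $1/d_Q$ at $B=0$ are polynomials in $Q$. Hence the Taylor coefficients of $G^i$ of degree at most $2N$ are bounded by $C|E_Q|$.

Put $S^j=B^j(R^j)^{-1}B^{j\top}$, and expand $\Lambda_T^{-1}$ in its Neumann series. Fix a set $J$ of $k\geq1$ agents other than $i$. Consider the part of $G^i$ of degree one in $B^i$, degree two in each $B^j$ with $j\in J$, and degree zero in the rest. It equals $(-1)^k\sum_\sigma G_\sigma$, where the sum is over the orderings $(j_1,\dots,j_k)$ of $J$ and
$$G_\sigma=[Q^i]_{:,j_k}\,S^{j_k}\,[Q^{j_k}]_{j_kj_{k-1}}\cdots S^{j_1}\,[Q^{j_1}]_{j_1i}\,A^iB^i.$$

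If all the cost blocks in this product are nonzero, then $G_\sigma\not\equiv0$. Indeed, $S^j$ can be any positive semidefinite matrix $vv^\top$ of rank one, and for nonzero $X,X'$ some $v$ gives $Xvv^\top X'\ne0$. Multilinearity in the blocks and compactness of their unit spheres give
$$c\,w(\sigma)\le|G_\sigma|\le C\,w(\sigma).\tag{9}$$

*Step 4: Excluding cancellation.* Assume $\chi(Q)>0$. View $\sigma$ as a path from $i$ to an extra sink, whose edge weights are the factors of $w(\sigma)$. Multiply every edge weight by a small $\epsilon\le1/\rho$, and let $w_\epsilon$ be the resulting path weight. Choose $\sigma$ to maximize $w_\epsilon$. A path has at most $N$ edges, so
$$w(\sigma)\ge\epsilon^N\chi(Q).$$

Let $\sigma'$ start at the same agent and visit the same set in a different order. Some agent $a$ precedes an agent $b$ in $\sigma$ and follows it in $\sigma'$. Form two walks: follow $\sigma$ up to $a$ and then $\sigma'$; and follow $\sigma'$ up to $b$ and then $\sigma$.

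Counted with multiplicity, these walks use the edges of $\sigma$ and $\sigma'$, except for the two nonempty segments between $a$ and $b$. Every scaled edge weight is at most $\epsilon\rho\le1$, so erasing cycles cannot lower the weight of a walk. Each walk therefore has weight at most $w_\epsilon(\sigma)$, and
$$w_\epsilon(\sigma)\,w_\epsilon(\sigma')\le(\epsilon\rho)^2\,w_\epsilon(\sigma)^2.$$
The two paths have equal length, so $w(\sigma')\le(\epsilon\rho)^2w(\sigma)$.

Fix $\epsilon$ so that $N!\,C(\epsilon\rho)^2\le c/2$, with the constants of (9). The sum over all orderings then has coefficient norm at least $\tfrac c2w(\sigma)\geq\tfrac c2\epsilon^N\chi(Q)$. Step 3 gives the required lower bound on $|E_Q|$. ∎

**Remark 1.** The bound in [6] uses $\delta\tilde Q=\max_i\|Q^i-\tilde Q^i\|$, where $\tilde Q^i$ retains only the $i$-th block row of $Q^i$. Each $w(\sigma)$ has at least two factors, and each factor is at most $\delta\tilde Q$. Hence $\chi(Q)\le\rho^{N-2}(\delta\tilde Q)^2$. On the other hand, block diagonal costs have $\chi(Q)=0$ however large $\delta\tilde Q$ is. So no positive lower bound in terms of $\delta\tilde Q$ alone can hold. The constant in Thm. 2 is not explicit, and it depends on the horizon and the dimensions.

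## V. Examples

**Example 1 (An aligned general-sum game).** Consider four vehicles with decoupled dynamics. The cost of vehicle 1 involves only its own state and control. Vehicles 2 and 3 have opposite costs, which may depend on vehicles 1, 2 and 3. Vehicle 4 has an arbitrary analytic cost. These costs are aligned, so Thm. 1(a) applies to all smooth vehicle models.

**Example 2 (Exceptional dynamics exist).** Take a shared state, linear dynamics and $\ell^i_t=q_i\cdot x+\|u^i\|^2$ with $q_i\neq0$. The equilibrium controls do not depend on the state, so the OLNE and FBNE agree, as in the classes of [3], [4]. These costs are not aligned. For $T\ge4$, almost every quadratic perturbation destroys the agreement.

**Example 3 (The costate condition is needed).** Take a shared state and
$$\ell^i_t=(u-Gx)^\top W^i(u-Gx),$$
with $G\ne0$ and non-proportional $W^i\succ0$. These costs satisfy Assumption 1 and are not aligned. A trajectory with $u_t=Gx_{t+1}$ gives every agent zero cost and zero costates. If every $I-GB_t$ is invertible, such a trajectory persists under small changes of the state and the dynamics. It is then both an OLNE and a local FBNE trajectory.

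**Example 4 (A condition on the horizon is needed).** Take $T=2$, two agents with a shared state, and $\ell^2_t=\exp(\ell^1_t)$, with Assumption 1 in force. These costs are not aligned. However, stationarity at stage 2 makes both costs stationary in both controls. So (6) vanishes, and the regular stationary trajectories agree for all dynamics. Theorem 1(b) makes no claim about $T=3$.

## VI. Conclusion

For nondegenerate analytic costs and at least four stages, the regular open-loop and feedback stationary trajectories agree under all admissible dynamics exactly when the game is a hierarchy of weighted team and two-team zero-sum games. For all other such costs, agreement at nonzero costates is confined to a null set of perturbations. For decoupled LQ games with invertible state matrices, bounded costs and random input matrices with a density, the same reaction graph determines the gap up to constants with high probability. Second-order conditions, inequality constraints and continuous time are not covered by these results.
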